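# Kernel Alignment Regret in Sublinear Time per Round without Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to attain the kernel alignment regret bound in online kernel learning with the hinge loss. Let $\mathcal A_T\le T$ be the kernel alignment. Unless the eigenvalues of the kernel matrix decay quickly, previous algorithms with regret of order $\sqrt{\mathcal A_T}$ spend time at least linear in $\mathcal A_T$ per round. We break this barrier for the Gaussian kernel with no condition on the data and no lookahead. In dimension $d$, our algorithm has expected regret $O(\sqrt{\mathcal A_T})$ and expected average per-round time $\mathrm{poly}(d,\ln T)\cdot\mathcal A_T^{(\omega-1)/2}$, where $\omega$ is the exponent of matrix multiplication. In particular, it attains the minimax regret $O(\sqrt T)$ in time $\mathrm{poly}(d,\ln T)\cdot T^{0.69}$ per round. The algorithm outputs one random digit of the prediction of gradient descent. This lets it postpone and batch its updates without the regret that delay normally causes. We extend the result to adaptive adversaries, with a high-probability bound and exponent $(\omega+1)/4<0.85$.

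## 1 Introduction

Online kernel learning predicts a stream of examples while competing with a ball $\mathbb H=\{f\in\mathcal H:\|f\|_{\mathcal H}\le U\}$ of a reproducing kernel Hilbert space (RKHS). In round $t=1,\dots,T$, the learner sees $\mathbf x_t\in\mathbb R^d$, outputs $\hat y_t\in\mathbb R$, and then sees $y_t\in\{-1,1\}$. For the hinge loss $\ell(z,y)=\max\{0,1-yz\}$, its regret against $f\in\mathbb H$ is
$$
\mathrm{Reg}(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad L_T(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).
$$

Online gradient descent (OGD; Zinkevich 2003) attains the minimax regret $O(\sqrt T)$ in time $O(dT)$ per round. BOGD (Zhao et al. 2012) and FOGD (Lu et al. 2016) use $B$ examples or random features. They add $T/\sqrt B$ to the regret, so the minimax rate again requires $B=\Omega(T)$.

Li and Liao (2023a) asked how cheaply one can attain the data-dependent regret $O(\sqrt{\mathcal A_T})$. Their algorithm POMDR takes polylogarithmic time when the eigenvalues of the kernel matrix decay exponentially. Otherwise it needs $B=\Omega(T)$, which M-OMD-H (Li and Liao 2024) lowers to $B\approx\mathcal A_T$. Their experiments also show that a bandwidth with fast decay can predict poorly. This leaves a basic question: *Without any eigenvalue decay, can the regret $O(\sqrt{\mathcal A_T})$ be attained in time polynomially smaller than $\mathcal A_T$ per round?* To our knowledge, this was open even with $T$ in place of $\mathcal A_T$.

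We propose RDGD (Random-Digit Gradient Descent), which answers the question affirmatively for the Gaussian kernel and the other common radial kernels. Table 1 compares the results.

| Algorithm | Regret bound | Per-round time | Eigenvalue condition |
|---|---|---|---|
| OGD | $O(\sqrt T)$ | $O(dT)$ | none |
| BOGD, FOGD | $O(\sqrt T+T/\sqrt B)$ | $O(dB)$ | none |
| POMDR | $O(\sqrt{\mathcal A_T})$ | $O(d\ln T+\ln^2T)$ | exponential decay |
| POMDR | $O(\sqrt{\mathcal A_T}+\sqrt{T\mathcal A_T/B})$ | $O(dB)$ | none |
| M-OMD-H | $O(\sqrt B+\mathcal A_T\ln T/\sqrt B)$ | $O(dB)$ | none |
| **RDGD** | $O(\sqrt{\mathcal A_T})$ | $\mathrm{poly}(d,\ln T)\,\mathcal A_T^{0.69}$ | none |

*Table 1: Results for the hinge loss, with $U$ constant and $\mathcal A_T\ge1$. The bounds for RDGD hold in expectation, and its time is averaged over rounds.*

Our algorithm has two ingredients. Consider the worst case and put $M=\sqrt T$. Gradient descent needs the values of its hypothesis to accuracy $1/M$, which takes $M^2$ random features. We reach this accuracy with a few matrices of side about $M$. Fast matrix multiplication then evaluates $M$ instances together in time about $M^\omega$.

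The main obstacle is that an online learner has only one instance at a time. Postponing updates by $n$ rounds raises the minimax regret to order $\sqrt{nT}$ (Weinberger and Ordentlich 2002). Online matrix-vector products are also conjectured to admit no polynomial speedup (Henzinger et al. 2015).

The second ingredient avoids this obstacle. The hinge loss is affine on $[-1,1]$, so only the mean of a prediction in that interval matters. We write the prediction of undelayed gradient descent as $\sum_j2^{-j}b_j$ with digits $b_j\in[-1,1]$. The digit $b_j$ can be computed from hypotheses that are about $M2^{-j}$ rounds old. We choose $j$ with probability $2^{-j}$ and output the $j$-th digit for about $M$ rounds. This takes about $2^j$ batch evaluations, so the expected number of batches is logarithmic. The expected loss is unchanged.

## 2 Related Work

Kernel alignment regret bounds are due to Liao and Li (2021), and Liao et al. (2024) relate them to bounds in terms of $L_T(f)$. Dictionary methods (Calandriello et al. 2017; Li and Liao 2023a,b) are fast when the kernel matrix has small effective dimension. Our bounds also cover kernel matrices close to the identity. Mahabadi et al. (2026) compute random Fourier features (Rahimi and Recht 2007) faster, but still use about $\varepsilon^{-2}$ of them for accuracy $\varepsilon$.

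Cesa-Bianchi et al. (2015) prove lower bounds for learners that only read entries of the kernel matrix, whereas RDGD reads coordinates. Backurs et al. (2017) prove conditional quadratic lower bounds for kernel SVMs at a much finer accuracy than regret minimization needs. Indyk et al. (2025) multiply a Gaussian kernel matrix by a signed vector in subquadratic time, offline and under a sparsity assumption.

Our evaluator builds on randomized tensor-train rounding (Al Daas et al. 2023; Cazeaux et al. 2026) and recursive tensor sketches (Ahle et al. 2020; Rakhshan and Rabusseau 2020). Rounding is accurate only for tensors of nearly low rank. We also estimate the discarded part with an independent sketch, as Hutch++ does for traces (Meyer et al. 2021). Valiant (2015) earlier combined tensor embeddings with fast matrix multiplication to find correlations.

Redundant digits come from computer arithmetic (Avižienis 1961). Simulating a coin from converging approximations (Łatuszyński et al. 2011) and debiasing with a random level (McLeish 2011; Rhee and Glynn 2015) are known Monte Carlo techniques. The new step is to let the level control the *delay* of an online learner, and to share one level among many rounds.

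## 3 Problem Setting

Let $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|_2^2/2)$, with RKHS $\mathcal H$. The instances may lie anywhere in $\mathbb R^d$, so rescaling covers every bandwidth. We assume $1\le U\le T$. Until Section 6, the sequence $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$ is arbitrary but fixed in advance. The learner may randomize. As with FOGD and POMDR, its prediction rule need not belong to $\mathbb H$.

Let $\mathbf K_T$ be the kernel matrix and $\mathbf Y_T$ the label vector. Define
$$
\mathcal A_T=T-\frac1T\mathbf Y_T^\top\mathbf K_T\mathbf Y_T,\qquad L^*=\min_{f\in\mathbb H}L_T(f).
$$
The function $\bar f=\frac1T\sum_ty_t\kappa(\mathbf x_t,\cdot)$ has norm at most $1$. Thus $L_T(\bar f)=\sum_t(1-y_t\bar f(\mathbf x_t))=\mathcal A_T$, and
$$
L^*\le\mathcal A_T\le T.\tag{1}
$$

We count real arithmetic operations. Comparisons, elementary functions, and uniform or Gaussian draws have unit cost. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. We may take $\omega=2.372$ (Alman et al. 2025). A thin QR factorization of an $rm\times m$ matrix then takes time $O(rm^\omega)$ (Demmel et al. 2007).

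Unless stated otherwise, $\tilde O$ hides a fixed polynomial in $d$ and $\ln T$. We write $\mathrm{clip}_c$ for the projection onto $[-c,c]$, and put $H=\lfloor\log_2T\rfloor+1$.

## 4 Algorithm

RDGD consists of a tensor-train evaluator (TTE), a lazy gradient descent, and a prediction rule.

### 4.1 TTE

The input is a function $f=\sum_{s=1}^Na_s\kappa(\mathbf x_s,\cdot)$ and parameters $M\ge1$ and $\xi,\delta\in(0,1)$. Apply Lemma 1 of Appendix A with $h=\lceil\log_2(20(N+1)^2)\rceil$ and $\xi_0=\xi^2/4$. It gives $q=dh$ random maps $\phi_1,\dots,\phi_q$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^r$, where $r=O(\ln(q/\xi))$. The product $\prod_i\langle\phi_i(\mathbf x),\phi_i(\mathbf x')\rangle$ approximates $\kappa(\mathbf x,\mathbf x')$.

Let $m=\lceil100q^2M\sqrt{\ln(20q^2N)}\rceil$, and let $e_1$ be the first basis vector of $\mathbb R^m$. Draw $G_2,\dots,G_q\in\mathbb R^{m\times rm}$ with independent $\mathcal N(0,1/m)$ entries, and define
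$$
v_q(\mathbf x)=e_1,\qquad v_{i-1}(\mathbf x)=G_i\big(\phi_i(\mathbf x)\otimes v_i(\mathbf x)\big).
$$
Define $v'_i$ in the same way from independent matrices $G'_i$. Starting from $u_1(\mathbf x)=e_1\otimes\phi_1(\mathbf x)$, do the following for $i=1,\dots,q-1$.

1. Form $Z_i=\sum_sa_su_i(\mathbf x_s)v_i(\mathbf x_s)^\top$ and $Z'_i=\sum_sa_su_i(\mathbf x_s)v'_i(\mathbf x_s)^\top$.
2. By QR factorization, find $Q_i\in\mathbb R^{mr\times m}$ with orthonormal columns whose range contains that of $Z_i$.
3. Set $W_i=(I-Q_iQ_i^\top)Z'_i$ and $u_{i+1}(\mathbf x)=(Q_i^\top u_i(\mathbf x))\otimes\phi_{i+1}(\mathbf x)$.

With $w=\sum_sa_su_q(\mathbf x_s)$, the estimate of $f(\mathbf x)$ is
$$
u_q(\mathbf x)^\top w+\sum_{i<q}u_i(\mathbf x)^\top W_i\,v'_i(\mathbf x).\tag{2}
$$
TTE answers with the median of $O(\ln(2/\delta))$ independent copies of (2). Once it is built, its answer is a fixed function of $\mathbf x$, however the queries are grouped.

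### 4.2 Lazy Gradient Descent

The algorithm runs in phases $k=1,2,\dots$. Phase $k$ uses
$$
R=2U,\qquad\eta=2^{-k-3},\qquad M=R/\eta,\qquad n_j=2^{k-j}\quad(j\in[k]),
$$
and is divided into epochs of $2^k$ rounds.

**Updates.** We keep a hypothesis $f_t$ and an upper estimate $\Gamma_t$ of $\|f_t\|_{\mathcal H}^2$. Both are zero at the start of a phase. Given an estimate $z_t\in[-R,R]$ of $f_t(\mathbf x_t)$, defined below, let
$$
\begin{aligned}
&\alpha_t=y_t\,\mathbb I[y_tz_t<1-\eta],\qquad f'_t=f_t+\eta\alpha_t\kappa(\mathbf x_t,\cdot),\qquad\Gamma'_t=\Gamma_t+2\eta\alpha_tz_t+2\eta^2|\alpha_t|,\\
&c_t=R\big/\sqrt{\max\{\Gamma'_t,R^2\}},\qquad f_{t+1}=c_tf'_t,\qquad\Gamma_{t+1}=c_t^2\Gamma'_t.
\end{aligned}\tag{3}
$$
This is a projected margin update in the style of Gentile (2001), except that no norm is ever computed. Put $s_t=\max\{0,1-\eta-y_tz_t\}$. The phase ends with the first epoch after which the sum of its $s_t$ exceeds $M^2$.

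**Blocks.** For rounds $a\le b$, let $c_{a,b}=\prod_{a\le t<b}c_t$ and
$$
\Delta_{a,b}=f_b-c_{a,b}f_a=\sum_{a\le t<b}\eta\alpha_tc_{t,b}\,\kappa(\mathbf x_t,\cdot).
$$
We group the completed epochs of the phase by the logarithmic method (Bentley and Saxe 1980). Each new epoch becomes a block, and blocks of equal length are merged until all lengths differ. There are at most $H$ blocks at any time.

For the resulting new block $[a,b)$, we store $c_{a,b}$ and the nonzero terms of $\Delta_{a,b}$. For each $j\in[k]$, we build a *level-$j$* TTE for $\Delta_{a,b}$, using fresh randomness and the parameters
$$
M_j=8HM/n_j,\qquad\xi=1/(4HT),\qquad\delta=T^{-6}/H.
$$
Let $a_0<\dots<a_\nu$ be the current block boundaries, so the current epoch starts at $a_\nu$. For $\tau$ in this epoch,
$$
f_\tau=\sum_{i=1}^{\nu}c_{a_i,\tau}\,\Delta_{a_{i-1},a_i}+\Delta_{a_\nu,\tau}.\tag{4}
$$
Let $E_j(\tau,\mathbf x)$ be the value of (4) at $\mathbf x$ when each block is evaluated by its level-$j$ TTE and the last term is evaluated exactly. We define
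$$
z_t=\mathrm{clip}_R\big(E_k(t,\mathbf x_t)\big).
$$

**Flushing.** New examples wait in a queue. A *flush* sends all queued instances to the level-$k$ TTEs in one batch, and then performs the pending updates (3) in order. The blocks do not change within an epoch. Hence the sequence $(f_t,z_t)$ does not depend on when flushes occur.

### 4.3 Random-Digit Prediction

For a round $t$ in the epoch that starts at $a$, and for $j\in[k]$, let
$$
\tau_j(t)=a+n_j\left\lfloor\frac{t-a}{n_j}\right\rfloor,\qquad p_{t,j}=\mathrm{clip}_1\!\left(\frac{E_j(\tau_j(t),\mathbf x_t)}{1-\eta}\right).
$$
Since $n_k=1$, the number $p_t:=p_{t,k}=\mathrm{clip}_1(z_t/(1-\eta))$ is the undelayed prediction. The other $p_{t,j}$ use older hypotheses and coarser evaluators. Starting from $\sigma_{t,0}=0$, define the digits by
$$
\begin{aligned}
&b_{t,j}=\mathrm{clip}_1\big(2^j(p_{t,j}-\sigma_{t,j-1})\big),\qquad\sigma_{t,j}=\sigma_{t,j-1}+2^{-j}b_{t,j}\qquad(j<k),\\
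&b_{t,k}=\mathrm{clip}_1\big(2^{k-1}(p_t-\sigma_{t,k-1})\big).
\end{aligned}\tag{5}
$$
Let $\theta_j=2^{-j}$ for $j<k$ and $\theta_k=2^{1-k}$. These weights sum to $1$.

**Algorithm 1: RDGD.** The input is $U$ and $T$. Start phase $k=1$, and repeat the following for each epoch.

1. Draw $J\in[k]$ with $\mathbb P[J=j]=\theta_j$.
2. In each round $t$ of the epoch:
   - Receive $\mathbf x_t$, compute $p_{t,1},\dots,p_{t,J}$, and predict $\hat y_t=b_{t,J}$.
   - Receive $y_t$ and queue $(\mathbf x_t,y_t)$. If the queue holds $n_J$ examples, flush it.
3. Update the blocks and build the TTEs of the new block.
4. If the sum of $s_t$ over the phase exceeds $M^2$, discard all blocks and start phase $k+1$.

The prediction is computable in round $t$. Indeed, all updates before round $\tau_J(t)$ have been performed, and $\tau_j(t)\le\tau_J(t)$ for $j\le J$.

## 5 Main Results

We first give the guarantee for TTE and then the regret bound. The proofs are in Appendices B and C.

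### 5.1 The Accuracy and Cost of TTE

**Theorem 1.** *For each fixed $\mathbf x\in\mathbb R^d$, with probability at least $1-\delta$, the answer $\hat f(\mathbf x)$ of TTE satisfies*
$$
|\hat f(\mathbf x)-f(\mathbf x)|\le\frac{\|f\|_{\mathcal H}}{M}+\xi\|a\|_1 .
$$
*TTE is built in time $\tilde O((N+M)M^{\omega-1})$ and space $\tilde O(N+M^2)$. It answers a batch of $n\le M$ queries in time $\tilde O(M^2n^{\omega-2})$. Here $\tilde O$ hides a polynomial in $d$ and $\ln(2N/(\xi\delta))$.*

The error $1/M$ is a product of two factors of order $M^{-1/2}$. The part of $f$ that $Q_i$ misses has operator norm about $\|f\|_{\mathcal H}/\sqrt M$, whatever the spectrum. The independent sketch $v'_i$ then estimates its contribution with relative error about $1/\sqrt M$.

### 5.2 Regret Bound

**Theorem 2 (Regret bound).** *For every sequence $\mathcal I_T$ and every $f\in\mathbb H$, RDGD satisfies*
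$$
\mathbb E[\mathrm{Reg}(f)]\le11U\sqrt{L^*}+162U^2 .
$$
*Its expected total time is $T\cdot\tilde O\big(U(L^*+U^2)^{(\omega-1)/2}\big)$. With probability at least $1-T^{-4}$, its space is $\tilde O(L^*+U^2)$.*

The algorithm does not need to know $L^*$ or $\mathcal A_T$. Inequality (1) gives the kernel alignment bound.

**Corollary 1.** *For constant $U$, RDGD has expected regret $O(\sqrt{\mathcal A_T+1})$ and expected average per-round time $\tilde O\big((\mathcal A_T+1)^{(\omega-1)/2}\big)$.*

The exponent is $0.686$ for $\omega=2.372$, and Strassen's algorithm already brings it below $0.91$. The bound $9/4$ on the matrix multiplication exponent in a recent preprint (OpenAI 2026) gives any exponent above $5/8$. We compare with earlier results for $d=T^{o(1)}$ and slowly decaying eigenvalues.

- **Case 1: $\mathcal A_T=\Theta(T)$.** The earlier algorithms in Table 1 need time $T^{1-o(1)}$ per round to guarantee the minimax regret. RDGD needs $T^{0.686+o(1)}$.
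- **Case 2: $\mathcal A_T=\Theta(T^\mu)$ with $0<\mu<1$.** To guarantee regret $T^{\mu/2+o(1)}$, POMDR needs time $T^{1-o(1)}$ and M-OMD-H needs $T^{\mu-o(1)}$. RDGD needs $T^{0.686\mu+o(1)}$, and it uses space $T^{\mu+o(1)}$, as M-OMD-H does.

**Remark 1 (Other kernels).** Theorem 2 uses only Theorem 1 and $\kappa(\mathbf x,\mathbf x)=1$. Both hold for $\kappa=\int e^{-s\|\mathbf x-\mathbf x'\|_2^2}\,d\mu(s)$ if $\mu$ is a probability measure with $\int(s^c+s^{-c})\,d\mu<\infty$ for some $c>0$. This includes the Laplace, Matérn and rational quadratic kernels.

To see this, discard mass $\xi_0$ outside $O(\ln(1/\xi_0))$ dyadic intervals. On each interval, replace $\mu$ by its Gauss quadrature with $O(\ln(1/\xi_0))$ nodes. The nodes do not depend on the data, and we treat them as given. For $u\ge0$, the function $s\mapsto e^{-su}$ is bounded by $1$ on the right half-plane. On $[a,2a]$ it is therefore within $3^{-l}$ of its degree-$l$ Taylor polynomial at $3a/2$.

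So $\kappa$ is uniformly within $O(\xi_0)$ of a combination $\sum_iw_i\kappa_i$ of $O(\ln^2(1/\xi_0))$ Gaussian kernels, with $w_i\ge0$ and $\sum_iw_i\le1$. Apply Theorem 1 to each $f^{(i)}=\sum_sa_s\kappa_i(\mathbf x_s,\cdot)$. By Cauchy–Schwarz, $\sum_iw_i\|f^{(i)}\|_{\mathcal H_i}\le\|f\|_{\mathcal H}+O(\sqrt{\xi_0})\|a\|_1$, which proves the claim.

## 6 Extension: Adaptive Adversaries

An adversary who observes past predictions could infer $J$ during an epoch. We now allow $(\mathbf x_t,y_t)$ to depend on $\hat y_1,\dots,\hat y_{t-1}$. We assume that the instances lie in a finite set $\mathcal X$. For $\beta$-bit coordinates, $\ln|\mathcal X|\le d\beta$.

Given $\delta\in(0,1)$, we change RDGD in three ways.

- Draw $J$ afresh in every round.
- With $n=2^{\lceil k/2\rceil}$, flush after every $n$ rounds of the epoch. Also flush just before predicting whenever $n_J<n$.
- Build each TTE with failure probability $\delta/(2T^5H|\mathcal X|)$.

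**Theorem 3.** *Let $\iota=\ln(4H/\delta)$. Against any adaptive adversary, with probability at least $1-\delta$, the modified algorithm satisfies*
$$
\forall f\in\mathbb H,\qquad\mathrm{Reg}(f)=O\big((U+\sqrt\iota)\sqrt{L^*}+U^2+\iota\big).
$$
*Its expected total time is $T\cdot\tilde O\big(U\,\mathbb E[(L^*+U^2)^{(\omega+1)/4}]\big)$, where $\tilde O$ also hides a polynomial in $\ln(|\mathcal X|/\delta)$.*

By (1), $L^*$ may again be replaced by $\mathcal A_T$ or by $T$. The proof is in Appendix D.

## 7 Conclusion

For the hinge loss and the Gaussian kernel, the kernel alignment regret bound can be attained in polynomially sublinear time per round on every sequence. Predicting a random digit lets the learner batch its work without increasing its expected loss.

The result is asymptotic. It assumes exact arithmetic, its time bound is amortized, and we have not optimized the polynomial in $d$. We prove no matching lower bound. Even quadratic-time matrix multiplication would only bring our exponent to $1/2$, and it is open whether a smaller one is possible.

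## A Basic Lemmas

**Lemma 1 (Product form).** *Let $h\ge1$ be an integer, $q=dh$, and $\xi_0\in(0,1)$. There are random maps $\phi_1,\dots,\phi_q$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^r$, with $r=O(\ln(8q/\xi_0))$, each computable in time $O(r)$, with the following property. For every fixed pair $\mathbf x,\mathbf x'$, with probability at least $1-2^{-h}$,*
$$
\Big|\prod_{i=1}^q\langle\phi_i(\mathbf x),\phi_i(\mathbf x')\rangle-\kappa(\mathbf x,\mathbf x')\Big|\le\xi_0 .
$$

*Proof.* Put $\Lambda=\ln(8q/\xi_0)$, $\gamma(u)=e^{-u^2/(2h)}$ and $\rho=\sqrt{2h\Lambda}$, so that $\gamma(\rho)=e^{-\Lambda}$. Draw $\nu$ uniformly from $[\frac1{32\rho},\frac1{16\rho}]$. Poisson summation gives
$$
\sum_{l\in\mathbb Z}\gamma(u+l/\nu)=\sum_{n\in\mathbb Z}w_n\cos(2\pi n\nu u),\qquad w_n=\nu\sqrt{2\pi h}\,e^{-2\pi^2h\nu^2n^2}.
$$
Let $\bar u$ be the distance from $u$ to $\nu^{-1}\mathbb Z$. The left side differs from $\gamma(\bar u)$ by at most $2\sum_{l\ge1}\gamma(8l\rho)\le e^{-\Lambda}$.

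The $w_n$ are the values at the integers of a centered normal density with variance $1/(4\pi^2h\nu^2)\le52\Lambda$. For $n_0=\lceil11\Lambda\rceil$, it follows that $\sum_{|n|>n_0}w_n\le2e^{-n_0^2/(104\Lambda)}\le2e^{-\Lambda}$. Hence $\psi(u)=\sum_{|n|\le n_0}w_n\cos(2\pi n\nu u)$ is within $3e^{-\Lambda}$ of $\gamma(\bar u)$. In particular $|\psi(0)-1|\le3e^{-\Lambda}$. Since $|\psi(u)|\le\psi(0)$,
$$
|\psi(u)/\psi(0)-\gamma(\bar u)|\le6e^{-\Lambda}.\tag{6}
$$
The unit vectors
$$
\varphi(s)=\psi(0)^{-1/2}\Big(\sqrt{w_0},\ \big(\sqrt{2w_n}\cos2\pi n\nu s,\ \sqrt{2w_n}\sin2\pi n\nu s\big)_{n=1}^{n_0}\Big)
$$
satisfy $\langle\varphi(s),\varphi(s')\rangle=\psi(s-s')/\psi(0)$. We obtain the maps $\phi_i$ by applying $h$ independent copies of $\varphi$ to each coordinate. Consider two cases.

**Case 1: every coordinate $u$ of $\mathbf x-\mathbf x'$ has $|u|\le8\rho$.** Then $\bar u=|u|$ in every factor, and the $q$ numbers $\gamma(\bar u)$ multiply to $\kappa(\mathbf x,\mathbf x')$. All factors lie in $[-1,1]$, so (6) bounds the error by $6qe^{-\Lambda}\le\xi_0$.

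**Case 2: some coordinate has $|u|>8\rho$.** Then $\kappa(\mathbf x,\mathbf x')\le e^{-\Lambda}$, and $u\nu$ is uniform on an interval of length $\beta\ge1/4$. It lies within $1/16$ of an integer with probability at most $\lceil\beta\rceil/(8\beta)\le1/2$. Otherwise $\bar u\ge\rho$, and the factor has absolute value at most $7e^{-\Lambda}$ by (6). With probability at least $1-2^{-h}$, this holds for one of the $h$ copies. The error is then at most $8e^{-\Lambda}\le\xi_0$. ∎

Define linear maps $S_i:(\mathbb R^r)^{\otimes(q-i)}\to\mathbb R^m$ by $S_q1=e_1$ and $S_{i-1}=G_i(I_r\otimes S_i)$.

**Lemma 2 (Recursive sketch).** *Let $m\ge4q$ and $1\le i<q$.*

*(a) For fixed $v,v'$, the variable $\langle S_iv,S_iv'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $\frac{4q}m\|v\|^2\|v'\|^2$.*

*(b) Let $A$ be a fixed matrix with $r^{q-i}$ rows and rank at most $N$, and let $\lambda>0$. With probability at least $1-\frac{4q}m-qNe^{-m\lambda/(48q^2)}$, every $y$ with $S_iAy=0$ satisfies $\|Ay\|^2\le\lambda\|A\|_F^2\|y\|^2$.*

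*Proof.* (a) Put $v^{(q)}=v\otimes e_1$ and $v^{(l-1)}=(I\otimes G_l)v^{(l)}$, so that $v^{(i)}=S_iv$. Do the same for $v'$. View $v^{(l)}$ and $v'^{(l)}$ as matrices $X$ and $X'$ with $rm$ rows. Write the rows of $G_l$ as $g_a^\top/\sqrt m$, with $g_a$ standard Gaussian.

The next inner product is $\frac1m\sum_ag_a^\top X'X^\top g_a$. It has conditional mean $\langle X,X'\rangle$ and conditional variance at most $\frac2m\|X\|_F^2\|X'\|_F^2$. Taking $v'=v$ gives $\mathbb E\|v^{(l)}\|^4\le(1+2/m)^q\|v\|^4\le2\|v\|^4$. The inner products form a martingale with at most $q$ increments. By Cauchy–Schwarz, each increment has variance at most $\frac4m\|v\|^2\|v'\|^2$.

(b) Restricting to the row space and rescaling, we may assume that $A$ has at most $N$ columns and $\|A\|_F=1$. Apply the steps above to each column to obtain $A^{(l)}$, and let $B_l=A^{(l)\top}A^{(l)}$. Applied to all columns together, the calculation in (a) shows that $\operatorname{tr}B_l$ is a martingale that starts at $1$ and has variance at most $4q/m$. By Kolmogorov's inequality, it ever exceeds $2$ with probability at most $4q/m$.

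Condition on $A^{(l)}$ with $\operatorname{tr}B_l\le2$. Let
$$
D=(B_l+\lambda I)^{-1/2},\qquad Y_a=DA^{(l)\top}(I\otimes g_ag_a^\top)A^{(l)}D\succeq0.
$$
Then $\frac1m\sum_aY_a=DB_{l-1}D$, $\mathbb EY_a=DB_lD\preceq I$, and $\mathbb E\operatorname{tr}Y_a\le2/\lambda$. For $C,C'\succeq0$ we have $\mathbb E[(g^\top Cg)(g^\top C'g)]\le3\operatorname{tr}C\operatorname{tr}C'$. Therefore
$$
\mathbb EY_a^2\preceq\mathbb E[(\operatorname{tr}Y_a)Y_a]\preceq3(\mathbb E\operatorname{tr}Y_a)\,\mathbb EY_a\preceq\tfrac6\lambda I .
$$
For $s>0$ and $Y\succeq0$ we have $e^{-sY}\preceq I-sY+\frac{s^2}2Y^2$. Together with $\log X\preceq X-I$, this gives $\log\mathbb Ee^{-sY_a}\preceq-s\,\mathbb EY_a+\frac{3s^2}\lambda I$.

For a fixed symmetric $C$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{C+X}\le\operatorname{tr}e^{C+\log\mathbb Ee^X}$ (Tropp 2012, Corollary 3.3). Applying this $m$ times yields
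$$
\mathbb E\operatorname{tr}\exp\Big(s\sum_a(\mathbb EY_a-Y_a)\Big)\le Ne^{3ms^2/\lambda}.
$$
Take $s=\lambda/(12q)$ and use Markov's inequality. Except with probability $Ne^{-m\lambda/(48q^2)}$, we get $D(B_l-B_{l-1})D\preceq\frac1{2q}I$, that is,
$$
B_{l-1}+\lambda I\succeq\big(1-\tfrac1{2q}\big)(B_l+\lambda I).
$$
If this holds at every step, then $B_i+\lambda I\succeq\frac12(A^\top A+\lambda I)$. Evaluating at a vector $y$ with $y^\top B_iy=0$ proves the claim. ∎

**Lemma 3 (One update).** *Suppose that $\|f_t\|_{\mathcal H}^2\le\Gamma_t\le R^2$, $|z_t|\le R$ and $|z_t-f_t(\mathbf x_t)|\le\eta/2$. Then*
$$
\|f_{t+1}\|_{\mathcal H}^2\le\Gamma_{t+1}\le R^2,\qquad\|f_{t+1}-f_t\|_{\mathcal H}\le3\eta.
$$
*Moreover, for $\|g\|_{\mathcal H}\le R$, the nonnegative potential $\Psi_t=\Gamma_t-2\langle f_t,g\rangle+\|g\|_{\mathcal H}^2$ satisfies*
$$
\Psi_{t+1}\le\Psi_t+2\eta\big(\alpha_t(z_t-g(\mathbf x_t))+\eta|\alpha_t|\big).
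$$

*Proof.* We have $\|f'_t\|_{\mathcal H}^2=\|f_t\|_{\mathcal H}^2+2\eta\alpha_tf_t(\mathbf x_t)+\eta^2|\alpha_t|\le\Gamma'_t$, which gives the first claim. Passing from $(f_t,\Gamma_t)$ to $(f'_t,\Gamma'_t)$ moves the hypothesis by at most $\eta$ and changes the potential by exactly the stated amount.

It remains to consider the scaling when $c_t<1$, in which case $c_t\sqrt{\Gamma'_t}=R$. Since $\Gamma'_t\le(R+2\eta)^2$, the scaling moves the hypothesis by at most $\sqrt{\Gamma'_t}-R\le2\eta$. It lowers the potential by
$$
(1-c_t^2)\Gamma'_t-2(1-c_t)\langle f'_t,g\rangle\ge(1-c_t)\sqrt{\Gamma'_t}\,\big(\sqrt{\Gamma'_t}-R\big)\ge0.\qquad∎
$$

**Lemma 4 (Digits).** *If $|p_{t,j}-p_t|\le2^{-j}$ for all $j<k$, then $\sum_{j=1}^k\theta_jb_{t,j}=p_t$.*

*Proof.* Drop the index $t$. We show by induction that $|p-\sigma_j|\le2^{-j}$ for $0\le j<k$. The case $j=0$ is $|p|\le1$.

By (5), $\sigma_j$ is the projection of $p_j$ onto $I=[\sigma_{j-1}-2^{-j},\sigma_{j-1}+2^{-j}]$. The interval $I'=[p-2^{-j},p+2^{-j}]$ contains $p_j$, and it meets $I$ by the induction hypothesis. The projection lies between $p_j$ and any point of $I\cap I'$, so it lies in $I'$.

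Hence the clipping in $b_k$ is inactive, and $\sum_j\theta_jb_j=\sigma_{k-1}+(p-\sigma_{k-1})=p$. ∎

## B Proof of Theorem 1

**Accuracy.** It suffices to show that one copy of (2) meets the bound with probability at least $4/5$. Hoeffding's inequality then handles the median.

Write $\Phi=\phi_1\otimes\dots\otimes\phi_q=\Phi_{\le i}\otimes\Phi_{>i}$ and $F=\sum_sa_s\Phi(\mathbf x_s)$. With probability at least $19/20$, Lemma 1 holds for all pairs among $\mathbf x_1,\dots,\mathbf x_N,\mathbf x$. In that case,
$$
\|F\|\le\|f\|_{\mathcal H}+\tfrac\xi2\|a\|_1,\qquad|\langle F,\Phi(\mathbf x)\rangle-f(\mathbf x)|\le\tfrac\xi4\|a\|_1.\tag{7}
$$
Condition on such maps $\phi_i$.

Let $F_i=\sum_sa_s\Phi_{\le i}(\mathbf x_s)\Phi_{>i}(\mathbf x_s)^\top$. This matrix has rank at most $N$ and Frobenius norm $\|F\|$. Let $P_1=e_1\otimes I_r$ and $P_{i+1}=(Q_i^\top P_i)\otimes I_r$. Each $P_i$ has operator norm at most $1$, and
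$$
u_i=P_i\Phi_{\le i},\qquad v_i=S_i\Phi_{>i},\qquad Z_i=P_iF_iS_i^\top .
$$
The same identities hold for $v'_i$ and $Z'_i$, with the sketch $S'_i$ built from the matrices $G'_l$.

Define
$$
I_i=u_i(\mathbf x)^\top P_iF_i\Phi_{>i}(\mathbf x),\qquad u_i^\perp=(I-Q_iQ_i^\top)u_i(\mathbf x),\qquad\rho_i=F_i^\top P_i^\top u_i^\perp .
$$
Then $I_1=\langle F,\Phi(\mathbf x)\rangle$ and $I_q=u_q(\mathbf x)^\top w$. The definition of $u_{i+1}$ gives $I_{i+1}=u_i(\mathbf x)^\top Q_iQ_i^\top P_iF_i\Phi_{>i}(\mathbf x)$, so $I_i-I_{i+1}=\langle\rho_i,\Phi_{>i}(\mathbf x)\rangle$. The difference between (2) and $\langle F,\Phi(\mathbf x)\rangle$ is therefore
$$
\sum_{i<q}\Big(\langle S'_i\rho_i,S'_i\Phi_{>i}(\mathbf x)\rangle-\langle\rho_i,\Phi_{>i}(\mathbf x)\rangle\Big).\tag{8}
$$

Apply Lemma 2(b) to each fixed matrix $F_i^\top$ with $\lambda=48q^2\ln(20q^2N)/m$. Since $m\ge80q^2$, all these conclusions hold with probability at least $9/10$. They apply to every $y$, including the random vector $y=P_i^\top u_i^\perp$. We have $S_i\rho_i=Z_i^\top u_i^\perp=0$, and hence
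$$
\|\rho_i\|\le\sqrt\lambda\,\|F\|\,\|u_i^\perp\|.
$$
Also $\|u_i^\perp\|^2=\|u_i(\mathbf x)\|^2-\|u_{i+1}(\mathbf x)\|^2$, so $\sum_i\|u_i^\perp\|^2\le1$.

The vectors $\rho_i$ are independent of the matrices $G'_l$. By Lemma 2(a) and Minkowski's inequality, the conditional second moment of (8) is at most
$$
\frac{4q}m\Big(\sum_i\|\rho_i\|\Big)^2\le\frac{4q^2\lambda}m\|F\|^2=\frac{192q^4\ln(20q^2N)}{m^2}\|F\|^2\le\frac{\|F\|^2}{50M^2}.
$$
Thus (8) exceeds $\|F\|/M$ in absolute value with conditional probability at most $1/50$. Together with (7), this proves the bound. The total failure probability is at most $1/20+1/10+1/50<1/5$.

**Cost.** A batch of $n\le m$ queries needs $O(qr)$ products of an $m\times m$ matrix with an $m\times n$ matrix. Splitting into $n\times n$ blocks, each product takes time $O(m^2n^{\omega-2})$.

To form $Z_i$, $Z'_i$ and $w$, process the $\mathbf x_s$ in groups of $m$, recomputing $u_i,v_i,v'_i$ for each group. Including the QR factorizations, building takes time $O(q^2r\lceil N/m\rceil m^\omega)$ and space $O(Nd+qrm^2)$. Finally, $q,r=\tilde O(1)$ and $M\le m=\tilde O(M)$. ∎

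## C Proof of Theorem 2

The hypotheses, phases and digits are determined by $\mathcal I_T$ and the randomness of the TTEs. They are defined whether or not they are computed, and they do not depend on the draws of $J$.

A phase $k\ge2$ follows a complete epoch of length $2^{k-1}$. Hence $2^k\le2T$ and $k\le H$, and at most $TH$ TTEs are built. Let $\mathcal G$ be the event that each of them meets the bound of Theorem 1 at all of $\mathbf x_1,\dots,\mathbf x_T$. The input of a TTE is determined before its randomness is drawn, so $\mathbb P[\mathcal G]\ge1-T^{-4}$. Steps 1 to 3 take place on $\mathcal G$.

**Step 1: The estimates are accurate.** Suppose that the hypotheses of the current phase up to $f_\tau$ have norm at most $R$. Then each block in (4) has norm at most $2R$, and its coefficients have $\ell_1$ norm at most $\eta T$. For all $t$ and $j$,
$$
|E_j(\tau,\mathbf x_t)-f_\tau(\mathbf x_t)|\le H\Big(\frac{2R}{M_j}+\xi\eta T\Big)=\frac{\eta n_j}4+\frac\eta4\le\frac{\eta n_j}2.\tag{9}
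$$
Since $|f_\tau(\mathbf x_\tau)|\le R$, clipping does not increase the error, so $|z_\tau-f_\tau(\mathbf x_\tau)|\le\eta/2$. By induction on $\tau$, both (9) and Lemma 3 apply in every round.

**Step 2: Delay does not change the expected loss.** We have $t-\tau_j(t)\le n_j-1$. By (9) and Lemma 3,
$$
|E_j(\tau_j(t),\mathbf x_t)-E_k(t,\mathbf x_t)|\le\frac{\eta n_j}2+3\eta(n_j-1)+\frac\eta2\le4\eta n_j=2^{-j-1}.
$$
As $1-\eta\ge1/2$, this gives $|p_{t,j}-p_t|\le2^{-j}$. All digits lie in $[-1,1]$, where $\ell(b,y)=1-yb$. Lemma 4 now yields
$$
\mathbb E_J[\ell(\hat y_t,y_t)]=\sum_j\theta_j(1-y_tb_{t,j})=1-y_tp_t\le\frac{s_t}{1-\eta}.\tag{10}
$$

**Step 3: Regret.** Let $f^*\in\mathbb H$ attain $L^*$, and let $L_k$ be its loss in phase $k$. Let $\mathcal U_k$ be the set of rounds of that phase with $\alpha_t\ne0$. Summing Lemma 3 over the phase gives, for $\|g\|_{\mathcal H}\le R$,
$$
\sum_{t\in\mathcal U_k}\big(y_tg(\mathbf x_t)-y_tz_t-\eta\big)\le\frac{\|g\|_{\mathcal H}^2}{2\eta}.
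$$
We use $y_tf^*(\mathbf x_t)\ge1-\ell(f^*(\mathbf x_t),y_t)$, $\eta=2U/M$, and $y_tz_t+\eta<1$ on $\mathcal U_k$. The choices $g=f^*$ and $g=2f^*$ give, respectively,
$$
\sum_{t\text{ in phase }k}s_t\le L_k+\frac{UM}4,\qquad|\mathcal U_k|\le2L_k+UM.\tag{11}
$$

One epoch adds at most $2^k(1+R)\le M$ to the sum of the $s_t$. By the stopping rule, this sum is at most $M^2+M\le\frac{33}{32}M^2$, since $M\ge32U$. Using $\eta\le1/16$,
$$
\sum_{t\text{ in phase }k}\frac{s_t}{1-\eta}\le L_k+\frac{UM}4+\frac{16}{15}\cdot\frac{33}{32}\,\eta M^2\le L_k+\frac52UM.
$$

If a phase is completed, then (11) gives $M^2<L^*+M^2/128$. The parameter $M$ starts at $32U$ and doubles from one phase to the next. Thus every phase has
$$
M\le M^*:=\max\{32U,\ 2.1\sqrt{L^*}\}.
$$
Summing over the phases, we obtain
$$
\sum_{t=1}^T(1-y_tp_t)\le L^*+5UM^*.\tag{12}
$$
Outside $\mathcal G$ the total loss is at most $2T$. Therefore
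$$
\mathbb E[\mathrm{Reg}(f)]\le5UM^*+2\le11U\sqrt{L^*}+162U^2.
$$

**Step 4: Time.** Consider an epoch of phase $k$ in which $J=j$. By Theorem 1, its evaluation costs are as follows.

- There are $2^j$ flushes of $n_j$ instances each. They take total time $\tilde O(2^jM^2n_j^{\omega-2})$.
- Each round makes single queries at levels $1,\dots,j$. Over the epoch, these take time $\tilde O(2^k(M/n_j)^2)\le\tilde O(2^jM^2)$.
- The exact terms in (4) take time $\tilde O(2^k)$ per round, and hence $\tilde O(M^2)$ in total.

Since $\theta_j2^j\le2$ and $n_j\le M$, the expectation of these costs over $J$ is $\tilde O(M^\omega)$.

Each epoch also builds one block, in time $\tilde O(M^\omega+NM^{\omega-1})$ if the block has $N$ terms. The block containing a given example at least doubles in length at each rebuild, so the example takes part in at most $H$ builds. The amortized building cost is thus $\tilde O(M^\omega)$ per epoch.

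An epoch has $2^k=M/(16U)$ rounds, and completing the last one adds at most $2T$ rounds. On $\mathcal G$, the expected total time is therefore $T\cdot\tilde O(U(M^*)^{\omega-1})$.

Outside $\mathcal G$, a completed phase still has $M^2<\sum_ts_t\le3UT$. So $M=O(T)$ and the total time is $\tilde O(T^4)$. This contributes $\tilde O(1)$ to the expectation.

**Step 5: Space.** On $\mathcal G$, the blocks contain at most $2L^*+UM^*$ examples by (11), and the current epoch contains at most $M^*$. At most $H^2$ TTEs are kept at any time. By Theorem 1, the space is $\tilde O(L^*+U^2)$. ∎

## D Proof of Theorem 3

Let $\mathcal G$ now be the event that every TTE meets the bound of Theorem 1 on all of $\mathcal X$. Conditionally on the history before it is built, a TTE has a fixed input. Hence $\mathbb P[\mathcal G]\ge1-\delta T^{-4}/2$. On $\mathcal G$, the arguments in Steps 1 to 3 of Appendix C hold for the realized sequence.

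**Regret.** Let $X_t=\ell(\hat y_t,y_t)\in[0,2]$. The example and all digits of round $t$ are determined before the draw of $J$ in that round. So $X_t$ has conditional mean $\mu_t=\sum_j\theta_j(1-y_tb_{t,j})$. On $\mathcal G$, (10) and (12) give
$$
\sum_t\mu_t\le L^*+5UM^*=O(L^*+U^2).
$$

For $0<\lambda\le1/2$, we have $e^{\lambda X_t}\le1+\lambda X_t+2\lambda^2X_t$. Thus $\exp\big(\sum_t(\lambda X_t-(\lambda+2\lambda^2)\mu_t)\big)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
\sum_tX_t\le(1+2\lambda)\sum_t\mu_t+\frac\iota\lambda\qquad\text{for all }\lambda\in\{2^{-1},\dots,2^{-2H}\}.
$$
Choose $\lambda$ from this set within a factor two of $\min\{1/2,\sqrt{\iota/(L^*+U^2)}\}$. This gives the regret bound.

**Time.** In phase $k$, we have $\mathbb P[n_J<n]=2^{-\lfloor k/2\rfloor}\le2/n$. Including the scheduled flushes, there are on average at most $3/n$ flushes per round, each with at most $n$ instances. Since $n\ge\sqrt{M/(16U)}$, their expected cost per round is
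$$
\tilde O(M^2n^{\omega-3})\le\tilde O\big(UM^{(\omega+1)/2}\big).
$$
Single queries cost $\tilde O\big(\sum_j\theta_j(M/n_j)^2\big)=\tilde O(UM)$ per round in expectation. The exact terms and the builds cost $\tilde O(UM^{\omega-1})$ per round as before, and $\omega-1\le(\omega+1)/2$.

On $\mathcal G$, every phase has $M\le M^*$. The complement of $\mathcal G$ again contributes $\tilde O(1)$ to the expected total time. Summing over the rounds completes the proof. ∎
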